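# Sharp Local Markov Properties for Models Satisfying Composition Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Tian showed that, under the composition axiom, one conditional independence relation per vertex implies the global Markov property of an acyclic directed mixed graph with no mixed directed cycle. This paper determines exactly when their relations suffice. In particular, mixed directed cycles with three or more bi-directed edges may be allowed. For an arbitrary graph on $n$ vertices we construct a local Markov property with at most $n(1+w)$ relations, where $w$ is the largest number of vertices of one c-component that lie on mixed directed cycles. As $w$ grows, this is optimal in the worst case up to a factor $2+o(1)$. We also recognize in polynomial time the graphs that have an ordered local Markov property with one relation per vertex. The results apply to testing linear structural equation models with correlated errors.

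## 1 Introduction

A graphical model encodes a large set of conditional independencies, known as its global Markov property. To check the model against data, one wants a short list of relations from which the others follow. For a directed acyclic graph, one relation per vertex is enough [Pearl, 1988].

Latent variables and correlated errors are represented by adding bi-directed edges, which gives an acyclic directed mixed graph (ADMG). The ordered local Markov property of [Richardson, 2003] applies to every ADMG and every distribution, but it can be exponentially long. It is refined in [Hu and Evans, 2023]. In [Jeong *et al.*, 2025] its relations are listed with polynomial delay, and their number is bounded by $O(n2^d)$, where $n$ is the number of vertices and $d$ is the size of the largest c-component.

Shorter lists exist for distributions that satisfy the composition axiom, such as normal distributions. Extending a result of [Kauermann, 1996] on bi-directed graphs, [Kang and Tian, 2005] proved that $n$ relations suffice if the ADMG has no mixed directed cycle. The same class is studied in [Javidian and Valtorta, 2018]. For other ADMGs, the reductions of [Kang and Tian, 2005, 2009] often help, but to our knowledge no polynomial bound has been proved for them. If the intersection axiom is assumed as well, one can use the pairwise Markov property of an equivalent maximal graph, which has up to $\binom n2$ relations [Richardson and Spirtes, 2002, Sadeghi and Lauritzen, 2014, Lauritzen and Sadeghi, 2018].

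In this paper we determine how far a linear number of relations can be pushed, assuming composition alone. The obstruction to the theorem of Kang and Tian turns out to be a configuration that we call a *crossed pair*. For a general ADMG we show that

$$n+\sum_D w_D^2$$

relations suffice. The sum is over c-components, and $w_D$ is the number of vertices of $D$ on mixed directed cycles. This bound equals $n$ for the graphs of Kang and Tian and is never more than $n(1+d)$. We also show that some graphs need $(\frac12-o(1))nd$ relations, whatever form the relations take. Thus no linear Markov property exists for all ADMGs.

Section 2 fixes notation and states the earlier results that we use. Section 3 finds the exact range of the theorem of Kang and Tian. Section 4 gives a procedure for general ADMGs and the lower bound. Section 5 treats properties that follow a vertex ordering. Section 6 applies the results to linear structural equation models (SEMs), and Section 7 concludes.

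## 2 Background

### 2.1 Notation and Definitions

Let $G$ be an ADMG on a set $V$ of $n$ vertices. The parents, spouses, ancestors and descendants of $x$ are denoted $\mathrm{pa}(x)$, $\mathrm{sp}(x)$, $\mathrm{an}(x)$ and $\mathrm{de}(x)$. The last two include $x$. All four extend to sets by taking unions, and we write $\mathrm{an}(x,y)$ for $\mathrm{an}(\{x,y\})$.

A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. A *sink* of $A$ is a vertex of $A$ with no child in $A$. An ancestral set consists of the ancestors of its sinks, and it stays ancestral when a sink is removed. The subgraph induced on $A$ is $G_A$. Its *c-components* are the connected components formed by its bi-directed edges. The one containing $x$ is $\mathrm{dis}_A(x)$, and $\mathrm{dis}(x)\equiv\mathrm{dis}_V(x)$.

A *mixed directed cycle* is a cycle that has at least one directed edge and whose directed edges all point the same way around it. Two vertices joined by both kinds of edge form such a cycle. We call $G$ an *ancestral graph* if no vertex has a spouse among its ancestors.

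An inner vertex of a path is a *collider* if both adjacent edges have arrowheads at it. A path is *m-connecting* given $Z$ if its colliders are in $\mathrm{an}(Z)$ and its other inner vertices are outside $Z$. Disjoint sets $X$ and $Y$ are *m-separated* by $Z$ if no such path joins them. Two vertices are *separable* if some set m-separates them, and *inseparable* otherwise.

For disjoint sets, $I(X,Z,Y)$ is the relation that $X$ is independent of $Y$ given $Z$. We omit the braces around single vertices. The relation is vacuous if $X$ or $Y$ is empty. It is an *m-separation* if $Z$ m-separates $X$ and $Y$. It *covers* the pair $\{x,y\}$ if one of the two vertices is in $X$ and the other is in $Y$.

Conditional independence is symmetric in $X$ and $Y$ and obeys the following rules [Pearl, 1988]:

- Decomposition: $I(X,Z,Y\cup W)\Rightarrow I(X,Z,Y)$.
- Weak union: $I(X,Z,Y\cup W)\Rightarrow I(X,Z\cup W,Y)$.
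- Contraction: $I(X,Z,Y)\ \&\ I(X,Z\cup Y,W)\Rightarrow I(X,Z,Y\cup W)$.

Normal distributions, singular or not, also obey

- Composition: $I(X,Z,Y)\ \&\ I(X,Z,W)\Rightarrow I(X,Z,Y\cup W)$.

A distribution $P$ is *Markov on* an ancestral set $A$ if it satisfies every m-separation whose three sets lie in $A$. Being Markov on $V$ is the *global Markov property*. A set $R$ of relations is a *basis* for $G$ if, among distributions obeying composition, satisfying $R$ is equivalent to the global Markov property.

### 2.2 Local Markov Properties for ADMGs

An ordering $\prec$ of $V$ is *consistent* if parents precede their children. Let $\mathrm{pre}(x)\equiv\{v\mid v\preceq x\}$. For a sink $x$ of an ancestral set $A$, the *Markov blanket* is

$$\mathrm{mb}(x,A)\equiv\big(\mathrm{dis}_A(x)\cup\mathrm{pa}(\mathrm{dis}_A(x))\big)\setminus\{x\},$$

and $L(x,A)$ denotes the relation

$$I\big(x,\ \mathrm{mb}(x,A),\ A\setminus(\mathrm{mb}(x,A)\cup\{x\})\big).\tag{1}$$

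The *augmented graph* $H_A$ is the undirected graph on $A$ in which two vertices are adjacent if they are joined in $G_A$ by a path whose inner vertices are all colliders.

**Theorem 1**

*(a) [Richardson, 2003] $Z$ m-separates $X$ and $Y$ if and only if $Z$ separates them in $H_{\mathrm{an}(X\cup Y\cup Z)}$.*

*(b) [Richardson, 2003] Let $\prec$ be consistent. A distribution satisfies the global Markov property if and only if it satisfies $L(x,A)$ for all $x$ and all ancestral $A$ with $x\in A\subseteq\mathrm{pre}(x)$.*

*(c) [Spirtes et al., 1998, Koster, 1999] A relation that is not an m-separation fails in some nonsingular normal distribution satisfying the global Markov property.*

The following standard facts come directly from the definitions and part (a). We use them without further comment.

- If $A\subseteq B$ are ancestral, then $H_A$ is a subgraph of $H_B$. Hence every separation in some $H_B$ is an m-separation.
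- Vertices in the same c-component of $G_A$ are adjacent in $H_A$.
- The neighbors of a sink $x$ in $H_A$ are exactly $\mathrm{mb}(x,A)$. Hence $L(x,A)$ is an m-separation, and $\mathrm{mb}(x,A)$ grows with $A$.
- Two sinks $x,v$ of $A$ are adjacent in $H_A$ only if they share a c-component of $G_A$. In that case $\mathrm{mb}(x,A)\cup\{x\}=\mathrm{mb}(v,A)\cup\{v\}$.
- Vertices $x$ and $y$ are separable if and only if they are not adjacent in $H_{\mathrm{an}(x,y)}$.

Let $\mathrm f(x)\equiv\mathrm{pa}(x)\cup\mathrm{de}(\{x\}\cup\mathrm{sp}(x))$. The local Markov property of Kang and Tian is

$$\forall x\in V,\quad I\big(x,\ \mathrm{pa}(x),\ V\setminus\mathrm f(x)\big).\tag{2}$$

**Theorem 2** *[Kang and Tian, 2005] If $G$ has no mixed directed cycle, then (2) is a basis.*

## 3 ADMGs without Crossed Pairs Assuming Composition Axiom

In this section we find the graphs for which (2) is a basis. We work with a version of (2) whose relations are m-separations in every ADMG. Define

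$$D_x\equiv\mathrm{dis}_{\mathrm{an}(x)}(x),\qquad M_x\equiv\mathrm{mb}(x,\mathrm{an}(x)),\qquad S_x\equiv\mathrm{sp}(D_x)\setminus D_x,$$

$$A_x\equiv\{x\}\cup\big(V\setminus\mathrm{de}(\{x\}\cup S_x)\big).$$

A spouse of $D_x$ that lies in $\mathrm{an}(x)$ belongs to $D_x$. Therefore

$$\mathrm{de}(S_x)\cap\mathrm{an}(x)=\emptyset.\tag{3}$$

It follows that $A_x$ is an ancestral set, that $x$ is a sink of it, and that $\mathrm{dis}_{A_x}(x)=D_x$. It is a maximal ancestral set in the sense of [Richardson, 2003]; formulas of this kind also appear in [Jeong *et al.*, 2025]. The relations $L(x,A_x)$ read

$$\forall x\in V,\quad I\big(x,\ M_x,\ A_x\setminus(M_x\cup\{x\})\big).\tag{4}$$

In an ancestral graph, $D_x=\{x\}$, $M_x=\mathrm{pa}(x)$ and $S_x=\mathrm{sp}(x)$, so (4) coincides with (2).

We call a separable pair $\{x,y\}$ *crossed* if $y\in\mathrm{de}(S_x)$ and $x\in\mathrm{de}(S_y)$. By (3), neither vertex of a crossed pair is an ancestor of the other.

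**Theorem 3** *For every ADMG $G$, the following are equivalent.*

*(i) $G$ has no crossed pair.*

*(ii) The $n$ relations (4) form a basis.*

*(iii) $G$ has a basis, of any size, whose relations all have the form $I(x,Z,Y)$ with $Z\subseteq\mathrm{an}(x)$.*

The proof rests on four lemmas, which are also used in later sections. The first gives a necessary condition.

**Lemma 1** *Every relation in a basis is an m-separation, and every separable pair is covered by some relation of the basis. This remains true if the definition of a basis is restricted to nonsingular normal distributions.*

**Proof:** The first claim follows from Theorem 1(c). For the second, let $x,y$ be separable. Take a nonsingular normal distribution in which $x$ and $y$ are correlated and all other correlations vanish. It violates exactly the relations that cover $\{x,y\}$. So it is not Markov on $V$, and it must violate a relation of the basis. ∎

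Call an ancestral set *critical* for $P$ if $P$ is not Markov on it but is Markov on each of its proper ancestral subsets. Any ancestral set on which $P$ is not Markov contains a critical set.

**Lemma 2** *Let $P$ obey composition and let $A$ be critical. Then $A=\mathrm{an}(x,y)$ for a separable pair $x,y$ that satisfies one of the following.*

*(i) $x$ is the only sink of $A$, and $I(x,Z,y)$ fails for every $Z\subseteq M_x$ that m-separates $x$ and $y$.*

*(ii) $x$ and $y$ are the two sinks of $A$, and $I(x,A\setminus\{x,y\},y)$ fails.*

**Proof:** Let $x$ be a sink of $A$ and put $M=\mathrm{mb}(x,A)$. Apply Theorem 1(b) to $G_A$ with an ordering that ends in $x$. Each relation listed there, other than $L(x,A)$, lies in a proper ancestral subset of $A$ and therefore holds. So $L(x,A)$ fails. By composition, $I(x,M,y)$ fails for some $y\in A\setminus(M\cup\{x\})$. This $y$ is separable from $x$.

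We claim that

$$I(x,M,u)\text{ holds if }u\in A\setminus(M\cup\{x\})\text{ and }A\text{ has a sink }v\notin\{x,u\}.\tag{5}$$

If $v\notin M$, the relation is an m-separation within $A\setminus\{v\}$, so it holds. If $v\in M$, put $N=M\setminus\{v\}$. All neighbors of $x$ and $v$ in $H_A$ lie in $N\cup\{x,v\}$. Thus $I(x,N,u)$ is an m-separation within $A\setminus\{v\}$, and $I(v,N,u)$ is one within $A\setminus\{x\}$. Both hold. Composition gives $I(\{x,v\},N,u)$, and weak union gives (5).

By (5), $A$ has no sink outside $\{x,y\}$. Hence $A=\mathrm{an}(x,y)$.

Suppose $x$ is the only sink, so that $M=M_x$. Let $Z\subseteq M$ m-separate $x$ and $y$. Then $Z$ separates them in $H_A$. The vertices of $M\setminus Z$ are neighbors of $x$, so $Z$ separates them from $y$ too. Thus $I(M\setminus Z,Z,y)$ holds, being an m-separation within $A\setminus\{x\}$. If $I(x,Z,y)$ held, composition and weak union would give $I(x,M,y)$. This proves (i).

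Suppose instead that $y$ is a sink, and put $T=A\setminus(M\cup\{x,y\})$. By (5) and composition, $I(x,M,T)$ holds. If $I(x,M\cup T,y)$ held, contraction would give $L(x,A)$. This proves (ii). ∎

The next lemma shows that, for two sinks, the choice of separating set does not matter.

**Lemma 3** *Let $P$ obey composition. Let $x,y$ be distinct sinks of an ancestral set $B$, and let $P$ be Markov on $B\setminus\{x\}$ and on $B\setminus\{y\}$. If $I(x,Z,y)$ holds for some $Z\subseteq B$ that m-separates $x$ and $y$, then $P$ is Markov on $B$.*

**Proof:** A critical subset of $B$ must contain both $x$ and $y$, and they are sinks of it. By Lemma 2, it therefore suffices to prove $I(x,A\setminus\{x,y\},y)$ for $A=\mathrm{an}(x,y)$.

Let $E$ be ancestral with $A\subseteq E\subseteq B$, and let $Z\subseteq E$ be any set separating $x$ from $y$ in $H_E$. We first show that

$$I(x,Z,y)\iff I(x,E\setminus\{x,y\},y).\tag{6}$$

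Let $\{x\}\cup S$, with $x\notin S$, be the connected component of $x$ after $Z$ is deleted from $H_E$. Put $T=E\setminus(Z\cup S\cup\{x,y\})$. Then

$$I(\{x\}\cup S,Z,T)\quad\text{and}\quad I(S,Z,T\cup\{y\})\tag{7}$$

are m-separations within $B\setminus\{y\}$ and $B\setminus\{x\}$ respectively, so both hold.

Assume $I(x,Z,y)$. Composition with $I(x,Z,T)$ gives $I(x,Z,T\cup\{y\})$. Composition with the second relation of (7) gives

$$I(\{x\}\cup S,Z,T\cup\{y\}).\tag{8}$$

Weak union now yields the right side of (6).

Conversely, assume $I(x,Z\cup S\cup T,y)$. The first relation of (7) gives $I(x,Z\cup S,T)$, so $I(x,Z\cup S,T\cup\{y\})$ holds by contraction. Contraction with the second relation of (7) gives (8), and hence $I(x,Z,y)$. This proves (6).

Among the sets $Z$ that satisfy the hypothesis of the lemma, choose one for which $E=\mathrm{an}(\{x,y\}\cup Z)$ is minimal. Then $Z$ separates $x$ from $y$ in $H_E$. Suppose $E\ne A$. Then $E$ has a third sink $v$. Since $x$ and $y$ lie in different c-components of $G_E$, we may assume by symmetry that $v\notin\mathrm{dis}_E(x)$. The set $Z'=\mathrm{mb}(x,E)$ then omits $v$, and it separates $x$ from $y$ in $H_E$. Two applications of (6) give $I(x,Z',y)$. But $\mathrm{an}(\{x,y\}\cup Z')\subseteq E\setminus\{v\}$, which contradicts minimality. So $E=A$, and (6) finishes the proof. ∎

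**Lemma 4** *Let $R$ be a set of m-separations of the form $I(x,Z,Y)$ with $Z\subseteq M_x$ and $Y\cap\mathrm{de}(x)=\emptyset$. If $P$ obeys composition and satisfies $R$, then every critical set is $\mathrm{an}(x,y)$ for a separable pair not covered by $R$. In particular, $R$ is a basis if it covers every separable pair.*

**Proof:** Let $A=\mathrm{an}(x,y)$ be as in Lemma 2, and suppose a relation of $R$ covers $\{x,y\}$. In case (i) we have $x\in\mathrm{de}(y)$, so this relation is $I(x,Z,Y)$ with $y\in Y$ and $Z\subseteq M_x$. Decomposition then contradicts (i). In case (ii), the conditioning set of the relation lies in $A$, and Lemma 3 shows that $P$ is Markov on $A$. This is again a contradiction. ∎

**Proof of Theorem 3:** Let $x,y$ be separable. If $y\in\mathrm{an}(x)$, then $y\in A_x\setminus M_x$. If neither vertex is an ancestor of the other, then $y\in A_x\setminus M_x$ unless $y\in\mathrm{de}(S_x)$. The same holds with $x$ and $y$ exchanged. So (4) covers every separable pair that is not crossed, and Lemma 4 shows that (i) implies (ii). Clearly (ii) implies (iii).

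For the last implication, let $y$ be a descendant of $s\in S_x$, and let $Z\subseteq\mathrm{an}(x)\setminus\{x\}$. The vertices $x$ and $s$ share a c-component of $G_{\mathrm{an}(x,y)}$, so they are adjacent in $H_{\mathrm{an}(x,y)}$. By (3), a directed path from $s$ to $y$ avoids $Z$. Hence $Z$ does not m-separate $x$ and $y$. Thus no m-separation of the form in (iii) covers a crossed pair, and Lemma 1 shows that (iii) implies (i). ∎

We can now state the exact range of Theorem 2.

**Corollary 1** *For an arbitrary ADMG, (2) is a basis if and only if its relations are m-separations and no separable pair has both $y\in\mathrm f(x)$ and $x\in\mathrm f(y)$.*

*For an ancestral graph, (2) is a basis if and only if no separable $x,y$ lie on a cycle*

$$x\leftrightarrow s\to\cdots\to y\leftrightarrow t\to\cdots\to x.\tag{9}$$

*In particular, (2) is a basis for every ADMG in which each mixed directed cycle has at least three bi-directed edges.*

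**Proof:** The first statement follows from Lemmas 1 and 4, since $\mathrm{pa}(x)\subseteq M_x$ and $\mathrm{de}(x)\subseteq\mathrm f(x)$.

In an ancestral graph, separable $x,y$ are crossed exactly when $y\in\mathrm{de}(s)$ and $x\in\mathrm{de}(t)$ for some $s\in\mathrm{sp}(x)$ and $t\in\mathrm{sp}(y)$. Spouses are inseparable, so $s\ne y$ and $t\neq x$. The directed paths from $s$ to $y$ and from $t$ to $x$ are disjoint, since otherwise $s\in\mathrm{an}(x)$. They therefore form the cycle (9), and Theorem 3 gives the second statement.

Finally, an ADMG in which no mixed directed cycle has exactly one bi-directed edge is an ancestral graph, and the cycle (9) has exactly two. ∎

For example, take the graph with edges $x_i\leftrightarrow z_i\to x_{i+1}$, where indices are read modulo 3. The whole graph is a mixed directed cycle, so Theorem 2 does not apply. By Corollary 1, the six relations

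$$I(z_i,\emptyset,\{z_{i+1},z_{i+2},x_{i+2}\}),\qquad I(x_i,z_{i-1},\{z_{i+1},x_{i-1}\})$$

form a basis. The number three in the corollary cannot be lowered. In the cycle $a\to c\leftrightarrow d\to b\leftrightarrow a$, the pair $\{b,c\}$ is crossed. Here (2) yields only $I(a,\emptyset,d)$ and misses $I(b,\{a,d\},c)$.

## 4 Reducing the Local Markov Property for General ADMGs

When crossed pairs exist, relations must be added to (4). Many crossed pairs can often share one relation. Fix any consistent ordering $\prec$ and define

$$C(x)\equiv\{y\prec x\mid\{x,y\}\text{ is crossed}\},$$

$$W(x)\equiv\mathrm{dis}(x)\cap\mathrm{de}(C(x))\cap\mathrm{an}(C(x)).$$

The following procedure runs in polynomial time and produces a set $R$ of relations.

1. Put the relations (4) into $R$.

2. For each $x$, split $C(x)$ into *groups*.
   - Each vertex of $C(x)\cap\mathrm{dis}(x)$ is a group by itself.
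   - Two vertices of $C(x)\setminus\mathrm{dis}(x)$ are in the same group if no vertex of $W(x)$ lies between them in $\prec$.

3. For each $x$ and each of its groups $Y$, add to $R$ the relation
$$I\big(x,\ \mathrm{mb}(x,\mathrm{an}(\{x\}\cup Y)),\ Y\big).\tag{10}$$

Let $c$ be the number of crossed pairs. For a c-component $D$ of $G$, let $w_D$ be the number of vertices of $D$ that lie on mixed directed cycles, and let $w=\max_D w_D$.

**Theorem 4** *For every ADMG and every consistent ordering, $R$ is a basis, and*

$$|R|\ \le\ n+\min\Big(c,\ \sum_D w_D^2\Big)\ \le\ n(1+w).$$

**Proof:** Let $Y$ be a group of $x$, and put $B=\mathrm{an}(\{x\}\cup Y)$ and $M=\mathrm{mb}(x,B)$. Since $B\subseteq\mathrm{pre}(x)$, the vertex $x$ is a sink of $B$. We first show that

$$\text{if }y\in Y,\ y'\in C(x)\text{ and }y\preceq y',\text{ then }y'\notin\mathrm{an}(M).\tag{11}$$

Suppose some $m\in M$ is a descendant of $y'$. Either $m$ or a child of $m$ is a vertex $z\in\mathrm{dis}_B(x)$. Since $y'\notin\mathrm{an}(x)$, we have $z\notin\mathrm{an}(x)$. So $z$ is an ancestor of some $y''\in Y$. Therefore $z\in W(x)$ and

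$$y\preceq y'\preceq m\preceq z\preceq y''.$$

If $Y$ lies outside $\mathrm{dis}(x)$, then $z$ is strictly between $y$ and $y''$, contrary to Step 2. Otherwise $Y=\{y\}$, so $y=m\in\mathrm{mb}(x,\mathrm{an}(x,y))$, contrary to the separability of $x$ and $y$. This proves (11).

Taking $y'=y$ in (11) shows that $Y\cap M=\emptyset$. So (10) is an m-separation, and the global Markov property implies $R$.

Conversely, let $P$ obey composition and satisfy $R$, and suppose a critical set exists. Since (4) covers all separable pairs that are not crossed, Lemma 4 shows that each critical set is $\mathrm{an}(x,y)$ with $y\in C(x)$. Choose such a set with $x$ earliest, and then with $y$ earliest. Let $M$ be the conditioning set in (10) for the group of $y$, and put

$$E=\mathrm{an}(\{x,y\}\cup M)\subseteq\mathrm{pre}(x).$$

By (11), both $x$ and $y$ are sinks of $E$, and $E$ contains no vertex of $C(x)$ later than $y$. By the choice of $x$ and $y$, neither $E\setminus\{x\}$ nor $E\setminus\{y\}$ contains a critical set. So $P$ is Markov on both. Relation (10) gives $I(x,M,y)$, and Lemma 3 shows that $P$ is Markov on $E$. This is impossible, because $E$ contains $\mathrm{an}(x,y)$. Hence $R$ is a basis.

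It remains to count the groups. There are at most $c$ in total. Since $C(x)\cap\mathrm{dis}(x)\subseteq W(x)$, the vertex $x$ has at most $2|W(x)|+1$ groups.

Suppose $C(x)\neq\emptyset$, and let $z\in W(x)\cup C(x)$. Then $z$ lies on a directed path, possibly of length zero, from some $y\in C(x)$ to some $y'\in C(x)$. This gives a closed walk

$$x\leftrightarrow\cdots\leftrightarrow s\to\cdots\to y\to\cdots\to y'\leftrightarrow\cdots\leftrightarrow t\to\cdots\to x$$

with $s\in S_x$ and $t\in S_{y'}$. The vertices of $S_x$ are inseparable from $x$, so $s\neq y$, and likewise $t\ne x$. The walk therefore enters both $z$ and $x$ by directed edges. Each directed edge of the walk lies on a mixed directed cycle, obtained by shortening the rest of the walk to a path.

So $x$ and all vertices of $W(x)$ lie on mixed directed cycles. They belong to one c-component $D$, and the vertices of $W(x)$ precede $x$. If $x$ is the $i$-th vertex of $D$ that lies on a mixed directed cycle, it thus has at most $2i-1$ groups. Summing over $i\le w_D$ gives $w_D^2$. Finally, $\sum_D w_D^2\le nw$. ∎

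To illustrate the procedure, take the edges

$$a\to b\to c\to d,\quad u\to x,\quad x\leftrightarrow a,\quad x\leftrightarrow c,\quad u\leftrightarrow b,\quad u\leftrightarrow d,$$

with $u\prec a\prec b\prec c\prec d\prec x$. Apart from vacuous and repeated relations, Step 1 gives

$$I(a,\emptyset,u),\qquad I(c,b,\{a,u\}),\qquad I(d,c,\{a,b\}).$$

The crossed pairs are $\{x,b\}$ and $\{x,d\}$. Since $W(x)=\{c\}$, the groups of $x$ are $\{b\}$ and $\{d\}$. Step 3 adds $I(x,\{u,a\},b)$ and $I(x,\{u,a,b,c\},d)$.

We next show that Theorem 4 cannot be substantially improved, even by relations $I(X,Z,Y)$ with arbitrary sets on both sides. The construction uses cover-free families [Kautz and Singleton, 1964, Erdős *et al.*, 1985].

**Theorem 5** *Let $q\ge1$, and let $d$ be such that $N=d-\lceil24\ln d\rceil\ge3$. There is an ancestral graph on $n=qd$ vertices, with c-components of size at most $d$, for which every basis has at least*

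$$q\binom N2=\Big(\frac12-o(1)\Big)nd\qquad(d\to\infty)$$

*relations. This holds even if only nonsingular normal distributions are considered.*

**Proof:** Put $k=d-N$. We need sets $T_1,\dots,T_N\subseteq\{1,\dots,k\}$ such that

$$T_l\not\subseteq T_i\cup T_j\quad\text{for all distinct }i,j,l.\tag{12}$$

For independent, uniformly random subsets, a given triple violates (12) with probability $(7/8)^k\le d^{-3}$. There are fewer than $d^3$ triples, so such sets exist.

A *layer* has vertices $x_1,\dots,x_N,z_1,\dots,z_k$. It has the edge $z_t\to x_i$ if $t\in T_i$, and the edge $z_t\leftrightarrow x_i$ otherwise. Take $q$ layers in sequence, and make every vertex a parent of all vertices in later layers. The result is an ancestral graph whose c-components lie within layers.

Call a pair $\{x_i,x_j\}$ from one layer *special*. Both vertices are sinks of $A=\mathrm{an}(x_i,x_j)$. Within their layer, $A$ contains only $x_i$, $x_j$ and the $z_t$ with $t\in T_i\cup T_j$. No such $z_t$ is a spouse of both. So $x_i$ and $x_j$ lie in different c-components of $G_A$, and they are separable.

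Suppose an m-separation $I(X,Z,Y)$ covers the special pair $\{x_i,x_j\}$, and put $E=\mathrm{an}(X\cup Y\cup Z)$. If $E$ contained a third vertex $x_l$ of that layer, (12) would give some $z_t\in E$ with $x_i\leftrightarrow z_t\leftrightarrow x_j$. Then $x_i$ and $x_j$ would be adjacent in $H_E$, which is impossible.

So the relation covers no other special pair in that layer. It covers none in a later layer either, because a vertex of a later layer would put the whole layer of $x_i$ into $E$. Thus each m-separation covers at most one of the $q\binom N2$ special pairs. The bound follows from Lemma 1. ∎

In these graphs $w\le d$, so the bound $n(1+w)$ is within a factor $2+o(1)$ of the best possible. Crossed pairs lie within layers, so $c\le q\binom d2$, and the procedure is asymptotically optimal on these graphs. Taking $q=1$ shows that the worst case over all ADMGs on $n$ vertices is $(\frac12+o(1))n^2$ relations.

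## 5 Ordered Local Markov Properties

A graph with crossed pairs may still have a basis with one relation per vertex, if the conditioning sets may contain non-ancestors. We study this for properties that follow a consistent ordering $\prec$, as Richardson's does. An *ordered relation at $x$* is a relation $I(x,Z,Y)$ in which all vertices of $Y\cup Z$ precede $x$. An *ordered basis* is a basis made of such relations.

Consider the predecessors of $x$ that are separable from $x$. Let $\chi(x)$ be the least number of parts into which they can be divided so that each part is m-separated from $x$ by some set.

**Theorem 6**

*(a) Every ordered basis has at least $\chi(x)$ relations at $x$.*

*(b) Some ordered basis has at most $2^{\chi(x)}-1$ relations at each $x$.*

*(c) For each $k\geq1$ there is an ordered ADMG with a vertex $x$ such that $\chi(x)=k$ and every ordered basis has at least $2^k-1$ relations at $x$.*

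**Proof:** (a) A pair $y\prec x$ can be covered only by a relation at $x$, so Lemma 1 applies.

(b) For each $x$, let $Y_1,\dots,Y_k$ be the parts, where $k=\chi(x)$. Put $B_j=\mathrm{an}(\{x\}\cup Y_j)$. By Theorem 1(a), $Y_j\cap\mathrm{mb}(x,B_j)=\emptyset$. For each nonempty $\tau\subseteq\{1,\dots,k\}$, put $B_\tau=\bigcap_{j\in\tau}B_j$ and take the m-separation $L(x,B_\tau)$.

Let $P$ obey composition and satisfy all these relations. Suppose $x$ is the first vertex such that $P$ is not Markov on $\mathrm{pre}(x)$. Every critical subset of $\mathrm{pre}(x)$ has $x$ as a sink. By Lemma 2 it equals $\mathrm{an}(x,y)$ for some $y$ separable from $x$, so it lies in some $B_j$. We can therefore choose a maximal $\tau$ such that $P$ is not Markov on $B=B_\tau$. Put $M=\mathrm{mb}(x,B)$.

Let $v\in M$ be separable from $x$, say $v\in Y_j$. Then $j\notin\tau$, since $M\subseteq\mathrm{mb}(x,B_i)$ for all $i\in\tau$. Hence $\mathrm{an}(x,v)\subseteq B_{\tau\cup\{j\}}$, and the maximality of $\tau$ gives

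$$P\text{ is Markov on }\mathrm{an}(x,v)\text{ for every }v\in M\text{ separable from }x.\tag{13}$$

Next, let $A$ be ancestral with $x\in A\subseteq B$, and suppose all vertices of $M\setminus A$ are inseparable from $x$. We claim that the m-separation

$$I\big(x,\ M\cap A,\ A\setminus(M\cup\{x\})\big)\tag{14}$$

holds. The argument removes one sink at a time, in the manner of Lemma 2 of [Kang and Tian, 2005] and of [Hu and Evans, 2023].

For $A=B$, (14) is $L(x,B)$. Otherwise let $v$ be the first vertex of $B\setminus A$. It is a sink of the ancestral set $A'=A\cup\{v\}$, and by downward induction (14) holds for $A'$. If $v\notin M$, decomposition gives (14) for $A$.

If $v\in M$, then $v$ is inseparable from $x$, so the two sinks $v$ and $x$ are adjacent in $H_{A'}$. All their neighbors therefore lie in $(M\cap A)\cup\{x,v\}$. So $I(v,M\cap A,A\setminus(M\cup\{x\}))$ is an m-separation. It holds because it involves only predecessors of $x$. Contraction with (14) for $A'$, followed by decomposition, gives (14) for $A$. This proves the claim.

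Suppose first that $P$ is not Markov on $\mathrm{an}(x)$. Then $\mathrm{an}(x)$ is critical. By (13), every vertex of $M$ is inseparable from $x$, so $M\cap\mathrm{an}(x)=M_x$. Now (14) with $A=\mathrm{an}(x)$ is $L(x,\mathrm{an}(x))$, which contradicts Lemma 2(i).

So $P$ is Markov on $\mathrm{an}(x)$. Let $U$ be the set of $v\in B$ such that $P$ is Markov on $\mathrm{an}(x,v)$. It is ancestral, it contains $x$, and it contains no critical set. Take a critical set $\mathrm{an}(x,y)\subseteq B$, with $y$ separable from $x$. Then $y\notin U$, all parents of $y$ are in $U$, and $y\notin M$ by (13). Thus $A=U\cup\{y\}$ is an ancestral set in which $x$ and $y$ are sinks, and $P$ is Markov on $A\setminus\{x\}$ and on $A\setminus\{y\}$. By (13), the claim applies to $A$, and it gives $I(x,M\cap A,y)$. Lemma 3 shows that $P$ is Markov on $A$, a contradiction.

(c) Put $\ell=k(2^k-1)$. Take a vertex $x$, placed last. For each nonempty $\tau\subseteq\{1,\dots,k\}$, take vertices $c_\tau$ and $y_{\tau,t},z_{\tau,t}$ for $1\le t\le\ell$. Include the edges

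$$x\leftrightarrow c_\tau\to y_{\tau,1},\qquad y_{\tau,t}\to z_{\tau,t},$$

and, for $t<\ell$, the edges $y_{\tau,t}\to y_{\tau,t+1}$ and $z_{\tau,t}\to y_{\tau,t+1}$. Give $y_{\tau,t}$ and $z_{\tau,t}$ a common label that runs cyclically through $\tau$ as $t$ increases. Add the edge $z_{\tau,t}\leftrightarrow c_\sigma$ whenever the label of $z_{\tau,t}$ is not in $\sigma$.

Let $B_j$ consist of $x$ and all vertices whose index set $\tau$ contains $j$. This set is ancestral and contains all vertices with label $j$. No $z_{\tau,t}$ with label $j$ has a spouse in $B_j$, so $\mathrm{mb}(x,B_j)$ contains no vertex with label $j$. The unlabeled vertices $c_\tau$ are inseparable from $x$. Hence $\chi(x)\le k$.

Fix an ordered basis and a pair $(\tau,t)$, and put $F=\{y_{\tau,s}\mid s\ge t\}$. As in the usual counterexample to the intersection axiom, let all variables in $F\cup\{x\}$ equal one standard normal variable, and let the others be zero. This distribution is normal. A relation $I(X,Z,Y)$ fails in it exactly when $X$ and $Y$ meet $F\cup\{x\}$ and $Z$ does not.

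Since $F$ is a directed path, the distribution is Markov on $V\setminus\{x\}$. It is not Markov on $V$, because $x$ and $y_{\tau,t}$ are m-separated by the proper ancestors of $y_{\tau,t}$. So the basis has a relation $I(x,Z,Y)$ in which $Y$ meets $F$ and $Z$ does not. We say that this relation *detects* $(\tau,t)$.

Suppose $I(x,Z,Y)$ detects $(\tau,t)$ for more than $k$ values of $t$, the least being $t_0$. Then $Z$ contains no $y_{\tau,s}$ with $s\ge t_0$, and $Y$ contains some $y_{\tau,s'}$ with $s'\ge t_0+k$. So $E=\mathrm{an}(\{x\}\cup Y\cup Z)$ contains $z_{\tau,s}$ for $t_0\le s<t_0+k$. These vertices carry every label in $\tau$.

Suppose the relation also detects a pair $(\sigma,t')$ with $\tau\not\subseteq\sigma$. Then $c_\sigma\in E$, and for one of those values of $s$ the graph $G_E$ contains

$$x\leftrightarrow c_\sigma\leftrightarrow z_{\tau,s}\leftarrow y_{\tau,s}.$$

Hence $x,y_{\tau,s},y_{\tau,s+1},\dots,y_{\tau,s'}$ is a path in $H_E$ that avoids $Z$. This is impossible, since the relation is an m-separation.

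Of two distinct sets, one is not contained in the other. So a relation detects more than $k$ values of $t$ for at most one $\tau$. If there were fewer than $2^k-1$ relations at $x$, then for some $\tau$ at most $k(2^k-2)<\ell$ values of $t$ would be detected. This contradiction proves the lower bound, and (b) then forces $\chi(x)=k$. ∎

The bounds in (a) and (b) agree when $\chi(x)\le1$. This leads to the following test. Start with $A=V$, and repeatedly delete from $A$ any sink $x$ such that

$$N\cap\mathrm{mb}(x,\mathrm{an}(\{x\}\cup N))=\emptyset,\tag{15}$$

where $N$ is the set of vertices of $A$ separable from $x$.

**Corollary 2** *An ADMG has, for some consistent ordering, an ordered basis with at most one relation per vertex if and only if this process deletes every vertex. The property can therefore be decided in polynomial time.*

**Proof:** By Theorem 6, such a basis exists exactly when some consistent ordering has $\chi(x)\le1$ for all $x$. By Theorem 1(a), condition (15) says that some set m-separates $x$ from $N$. So a complete deletion sequence, read backwards, is such an ordering. Conversely, given such an ordering, the last vertex of any nonempty ancestral set $A$ is a sink that satisfies (15). The process then cannot stop early. ∎

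The four-cycle at the end of Section 3 passes this test, although it has a crossed pair.

## 6 Applications in Testing Linear SEMs

The path diagram of a recursive linear SEM is an ADMG. Nonzero path coefficients give the directed edges, and correlated errors give the bi-directed edges. With normal errors, the distribution obeys composition and satisfies the global Markov property of the diagram [Spirtes *et al.*, 1998, Koster, 1999]. Local tests of such models are commonly carried out one pair of variables at a time; see, for example, [Shipley and Douma, 2021].

When the covariance matrix is nonsingular, $I(x,Z,Y)$ says that the coefficients of $Y$ vanish in the regression of $x$ on $Z\cup Y$. Each relation in Theorem 4 is therefore checked by one $F$-test, with $|Y|$ degrees of freedom in the numerator. Together these hypotheses imply every vanishing partial correlation given by m-separation.

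Consider the model

$$\begin{aligned}
u&=\epsilon_u, & z_i&=\epsilon_{z_i},\\
x&=c_0u+\epsilon_x, & y_i&=c_iz_i+\epsilon_{y_i},\qquad i=1,\dots,m,
\end{aligned}$$

in which $\epsilon_x$ is correlated with each $\epsilon_{z_i}$ and $\epsilon_u$ is correlated with each $\epsilon_{y_i}$. Every vertex of its diagram lies on a mixed directed cycle. With $x$ placed last, Richardson's property has $2^m-1$ non-vacuous relations at $x$ alone, even when restricted to maximal ancestral sets. The pairwise property has $2m^2$ relations.

The crossed pairs are the pairs $\{x,y_i\}$, and $W(x)=\emptyset$. So $y_1,\dots,y_m$ form a single group, and the procedure of Section 4 gives

$$\begin{aligned}
&I(u,\emptyset,\{z_1,\dots,z_m\}),\\
&I(z_i,\emptyset,\{u\}\cup\{z_j,y_j\mid j\ne i\}),\quad i=1,\dots,m,\\
&I(y_i,z_i,\{z_j,y_j\mid j\ne i\}),\quad i=1,\dots,m,\\
&I(x,\{u,z_1,\dots,z_m\},\{y_1,\dots,y_m\}).
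\end{aligned}$$

These $2m+2$ regressions, one per variable, test the whole global Markov property.

## 7 Conclusion

Under composition, one relation per vertex that conditions only on ancestors suffices exactly when the graph has no crossed pair. In general $n+\sum_Dw_D^2$ relations suffice, and this is optimal in the worst case up to a factor $2+o(1)$. For ordered properties, the least number of relations at $x$ lies between $\chi(x)$ and $2^{\chi(x)}-1$, and both bounds are attained.

Two questions remain open. One is the constant, between $\frac12$ and $1$, in the worst-case bound of order $nw$. The other is which graphs have a basis with one relation per vertex when the relations need neither follow an ordering nor condition only on ancestors.
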